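# On Maximizing Gaussian Process Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that maximizing a random Fourier feature sample of a high-dimensional Gaussian process, the inner step of sequential and batch Thompson sampling, is on average as hard as learning with errors, for squared exponential and Matérn ($\nu>2$) kernels with length scales up to almost $\sqrt d$.

## 1 Introduction

Many methods for optimizing an expensive black-box function pick their next query by drawing a function from a Gaussian process (GP) and maximizing it. Examples are GP Thompson sampling [2], its parallel versions [1, 3] and predictive entropy search [4]. On a continuous domain, the draw is usually an explicit sum of random Fourier features [5], adjusted to the data by pathwise conditioning [6].

Regret guarantees treat this maximization as solved. Chowdhury and Gopalan [1], who introduced the batch algorithm GP-BTS, asked whether it can be done efficiently and provably. Later work has improved the dependence of the regret on the batch size [7], removed the discretization [8] and developed effective heuristics for the maximization [9, 10]. To our knowledge, the computational question has remained open.

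Existing lower bounds do not settle it. The function is random, so NP-hardness results for designed instances [11, 12] do not apply. The algorithm sees a formula for the function, so query lower bounds do not apply either. For the related problem of finding spin glass ground states, the known lower bounds cover restricted classes of algorithms [13, 14].

**Contributions.** We answer the question negatively in high dimension, for all efficient algorithms, assuming that learning with errors (LWE) is hard.

- For the squared exponential (SE) kernel and Matérn kernels with $\nu>2$, finding a near-exact maximizer of a typical sample breaks LWE. This holds up to length scale $d^{1/2-\epsilon}$, nearly the diameter of the domain (Theorem 1).
- For the SE kernel at any fixed length scale $l\le 0.2$, every polynomial-time algorithm misses the maximum by $\Omega(\sqrt{d/\ln d})$ prior standard deviations. This is within a factor $O(\ln d)$ of the error of a blind guess (Theorem 2).
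- Both bounds carry over to the posterior samples of GP-BTS, for any batch size (Theorem 3).

The closest result is that of Vafa and Vaikuntanathan [15], who base the hardness of the symmetric perceptron and of number partitioning on lattice problems. We build on continuous LWE [16, 17], which Goldwasser et al. [18] used to hide a backdoor in random Fourier features. We know of no earlier reduction from a standard assumption to maximizing a Gaussian random field that contains no planted signal.

## 2 Problem Statement

Let $D=[0,1]^d$, with $d$ large, and let
$$k(x,x')=\mathbb E\exp\big(-\tau^2|x-x'|^2/2l^2\big).$$
The choice $\tau=1$ gives the SE kernel. The choice $\tau^2=2\nu/\chi^2_{2\nu}$ gives the Matérn kernel, for which we fix $\nu>2$. A *sample* with $m$ features is
$$g(x)=\frac1{\sqrt m}\,\mathrm{Re}\sum_{j=1}^m z_je^{i\omega_j\cdot x}.\tag{1}$$
Here $\omega_j\sim N(0,\tau_j^2I/l^2)$, the $\tau_j$ are copies of $\tau$, and the real and imaginary parts of $z_j$ are standard normal. All draws are independent. Given $\Omega=(\tau_j,\omega_j)_{j\le m}$, the function $g$ is a stationary GP with kernel $k_\Omega(y)=m^{-1}\sum_j\cos(\omega_j\cdot y)$.

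**Approximate maximizers.** An algorithm receives all pairs $(\omega_j,z_j)$ and returns $\hat x\in D$. We call $\hat x$ a *$\delta$-maximizer* if $g(\hat x)\ge\max_Dg-\delta$. Probabilities refer to both the sample and the algorithm's coins. Algorithms may be nonuniform. Real inputs are given to polynomially many bits, and we suppress the exponentially small errors caused by finite-precision sampling.

**Regularity assumptions.** For arbitrary constants $c_1\in(0,1/2)$ and $C_1$, we assume
$$d^{-C_1}\le l\le d^{1/2-c_1},\qquad d^{C_0}\le m\le d^{C_1}.$$
The constant $C_0$ depends only on the law of $\tau$ and ensures that $k_\Omega$ is close to $k$ (Lemma 1). Other constants $c,C$ may also depend on $c_1,C_1$ and may change from line to line. All statements are for sufficiently large $d$.

By Lemma 3, with high probability
$$\max_Dg=(1+o(1))U,\qquad U:=\sqrt{d\ln(d/l^2)}=\Theta(\sqrt{d\ln d}).$$
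A blind guess therefore has error about $U$. Grid search reaches any inverse polynomial error in time $\exp(O(d\ln d))$.

**Hardness assumptions.** An LWE sample with secret $\sigma\in\{\pm1\}^n$ is a pair $(a,\ b=a\cdot\sigma+e \bmod q)$. Here $a$ is uniform in $\mathbb Z_q^n$ and $e$ is an independent error with $|e|\le\bar e$. The secret is uniform and shared by all samples.

**Assumption 1.** *For every constant $\alpha$, there are a polynomially bounded modulus $q\ge n^{\alpha+1}$ and an efficiently samplable error law with $\bar e\le q/n^{\alpha}$ for which no polynomial-time algorithm distinguishes LWE samples from uniform pairs with non-negligible advantage.*

This follows from the standard LWE assumption with polynomial modulus [19, 20]. It therefore follows from the worst-case quantum hardness of approximating the shortest vector problem within polynomial factors [21]. One corollary uses a stronger assumption, which is consistent with the best known attacks.

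**Assumption 2.** *These parameters can be chosen so that, for every $\epsilon>0$, no algorithm using $\exp(n^{1-\epsilon})$ time and samples recovers $\sigma$ with probability $1/2$.*

## 3 Reductions

In this section and the appendices, we rescale space so that $l=1$ and $\mathbb E\tau^2=1$. Then $D=[0,L]^d$, where $L$ is a constant multiple of the original $1/l$. For the SE kernel, $L=1/l$. We write $k(y)$ for $k(y,0)$.

**Representing a sample with a prescribed peak.** Put $\kappa=\mathbb E\tau^4$ and $\varsigma^2=\kappa-1+2\kappa/d$. With $\Delta$ the Laplacian, define
$$\zeta=(g+\Delta g/d)/\varsigma,\qquad Y=(g(0),\zeta(0),\nabla g(0))\in\mathbb R^{d+2}.$$
Under the exact kernel $k$, the vector $Y$ has identity covariance. Given $\Omega$, let $\Sigma=\mathrm{Cov}(Y)$ and $\Gamma(y)=\mathrm{Cov}(Y,g(y))$. The function
$$h=g+\Gamma^T\Sigma^{-1}\big((u,u',v)-Y\big)\tag{2}$$
has the law of $g$ conditioned on $Y=(u,u',v)$. It has the form (1), with the same frequencies and efficiently computable coefficients.

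Fix the small constant $\beta$ of Lemma 4, and let
$$\mathcal I=[(1-\beta)U,(1+\beta)U]\times[-\beta U,\beta U].$$
For $0\le p\le d$ and $(u,u')\in\mathcal I$, the *planted law* $Q_{p,u,u'}$ is generated as follows.

1. Draw $g$. Independently, draw a uniform open $p$-dimensional face $F$ of $D$ and a uniform point $s\in F$.
2. Set $v$ to zero on the free coordinates of $F$. Make its other coordinates independent half-normal variables, signed to point out of $D$.
3. Form $h$ by (2) and output $h(\cdot-s)$.

Let $Q$ be the mixture in which $p$ is uniform on $\{\lceil d/2\rceil,\dots,d\}$ and $(u,u')$ is uniform on $\mathcal I$.

**Hidden translation algorithm.** Translating $h$ by $s$ multiplies its coefficients by $e^{-i\omega_j\cdot s}$. LWE samples supply these phases without revealing $s$. Algorithm 1 uses them to move the peak to a location that encodes the secret. Each secret bit is spread over a block of coordinates, which lets us handle long length scales.

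> **Algorithm 1: Hidden translation**
>
> **Input:** LWE samples $(a_j,b_j)_{j\le m}$ in dimension $n$, and an optimizer $\mathcal A$.
>
> 1. Draw $p,u,u',F,v$ as in $Q$.
> 2. Take $n$ disjoint blocks of $\lfloor d/2n\rfloor$ free coordinates. Let $w_i$ have independent uniform $\pm L/4$ entries on block $i$ and zeros elsewhere.
> 3. Draw $s_0\in F$ with independent coordinates, uniform on $[L/4,3L/4]$ in the blocks and on $[0,L]$ in the other free coordinates.
> 4. For each $j$, set $\vartheta_j=2\pi(a_j+\mathrm{Unif}[0,1)^n)/q$ and draw $\tau_j$. Draw $\omega_j\sim N(0,\tau_j^2I)$ conditioned on $(\omega_j\cdot w_i)_{i\le n}\equiv\vartheta_j \pmod{2\pi}$.
> 5. Set $\psi_j=\omega_j\cdot s_0+2\pi b_j/q+\varepsilon_j$, with independent $\varepsilon_j\sim N(0,m^{-2})$.
> 6. Draw $h$ by (2), aborting if $\|\Sigma-I\|>1/2$. Multiply its $j$th coefficient by $e^{-i\psi_j}$ and run $\mathcal A$ to obtain $\hat x$.
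> 7. Return $\hat\sigma_i=\mathrm{sign}((\hat x-s_0)\cdot w_i)$ for $i\le n$.

The $w_i$ are orthogonal, so Step 4 needs only one-dimensional discrete Gaussians and an ordinary Gaussian on the orthogonal complement.

**Hidden periods algorithm.** For the SE kernel, Algorithm 2 generates frequencies that look Gaussian but give $g$ many approximate periods. These periods lower its maximum. An efficient optimizer cannot notice the change, so it cannot exceed the lowered maximum on ordinary samples either.

> **Algorithm 2: Hidden periods**
>
> **Input:** The lattice basis $W$ of Lemma 9, and a uniform $S\in\{\pm1\}^{n\times d}$.
>
> For each $j\le m$:
>
> 1. Draw independent copies $\vartheta',\vartheta''$ of $2\pi(S^Ta+e+\mathrm{Unif}[0,1)^d)/q$. Here $a$ is uniform in $\mathbb Z_q^n$ and $e$ consists of $d$ independent LWE errors.
> 2. Draw $\omega_j\sim N(0,I)$ conditioned on $W^T\omega_j\equiv\vartheta'-\vartheta''\pmod{2\pi}$.

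***Remark.*** The passage from LWE to Gaussian frequencies adapts Gupte et al. [17]. Comparing a random instance with a planted one is familiar from random constraint satisfaction [22], and counting peaks by the Kac–Rice formula is standard for spin glasses [23]. Algorithm 2 uses the lossy mode of LWE [24], in the way that lossy functions are used to show that rare outputs are hard to find [25].

## 4 Lower Bounds for Prior and GP-BTS Samples

**Theorem 1 (Maximizing a sample solves LWE).** *Let $k$ be the SE kernel or a Matérn kernel with $\nu>2$. Let*
$$n=\Big\lfloor \frac{d}{(1+l^2)\ln^5d}\Big\rfloor,\qquad q\ge m^2(\bar e+n),\qquad 0\le\delta\le\sqrt d.$$
*Suppose that $\mathcal A$ returns a $\delta$-maximizer of $g$ with probability at least $1/d$. Then, for every secret $\sigma\in\{\pm1\}^n$, Algorithm 1 returns $\sigma$ with probability at least*
$$d^{-C}\exp\big(-C\delta\sqrt{d\ln d}\big).$$

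The theorem itself is unconditional. Algorithm 1 calls $\mathcal A$ once and otherwise runs in polynomial time, which gives the following lower bounds.

**Corollary 1.** *With $k$ and $n$ as in Theorem 1:*

*(a) Under Assumption 1, every polynomial-time algorithm finds a $d^{-1/2}$-maximizer with probability less than $1/d$.*

*(b) Under Assumption 2, for every $\epsilon\in(0,1)$, every algorithm running in time $\exp(n^{1-\epsilon})$ finds an $(n^{1-\epsilon}/\sqrt d)$-maximizer with probability less than $1/d$.*

At a fixed length scale, part (b) says that error $d^{1/2-\epsilon}$ already requires time $\exp(d^{1-o(1)})$. The exponent $1/2$ matches a blind guess, and the exponent $1$ matches grid search. For the SE kernel with a small length scale, Assumption 1 alone forces a larger error.

**Theorem 2 (Approximation gap).** *Let $k$ be the SE kernel with $l\le0.2$. Under Assumption 1, the output of every polynomial-time algorithm satisfies, with probability at least $1-1/d$,*
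$$g(\hat x)\le\sqrt{(\max_Dg)^2-(2-o(1))\,d\ln(0.3/l)}.$$

For fixed $l$, the error is thus at least $(1-o(1))\ln(0.3/l)\sqrt{d/\ln d}$. For $l=d^{-a}$ with fixed $a>0$, the algorithm attains at most a fraction $(1+2a)^{-1/2}+o(1)$ of the maximum.

We turn to GP-BTS. At round $t$, it has chosen the points $X=(x_1,\dots,x_{t-1})$ and has received the rewards up to some round $\mathcal S(t)$. It samples from $GP(\mu_{\mathcal S(t)},v_t^2k_{t-1})$. Here $\mu_{\mathcal S(t)}$ is the posterior mean given the received rewards, $k_{t-1}$ is the posterior kernel given all of $X$, and $v_t$ is an exploration scale. With noise parameter $\lambda$, the pathwise sample [6] is
$$f_t(x)=\mu_{\mathcal S(t)}(x)+v_t\Big(g(x)-k(x,X)(k(X,X)+\lambda I)^{-1}(g(X)+\boldsymbol\varepsilon)\Big),\tag{3}$$
where $g$ and $\boldsymbol\varepsilon\sim N(0,\lambda I)$ are drawn afresh.

**Theorem 3 (Samples of GP-BTS).** *Let $k$ be as in Theorem 1. Fix any history with $t\le d^{C_1}$, rewards of magnitude at most $d^{C_1}v_t$, and $\sup_D|\mu_{\mathcal S(t)}|\le v_t\sqrt d$. Suppose also that $m\ge d^2(1+t/\lambda)^2$. With probability $1-O(d^{-2})$, for all $\delta\le U/2$, every $\delta$-maximizer of $f_t/v_t$ is a $(\delta+1/d)$-maximizer of $g$.*

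*Consequently, Corollary 1 and the $\Omega(\sqrt{d/\ln d})$ error bound of Theorem 2 hold for $f_t/v_t$, with $2/d$ replacing $1/d$ in the probabilities.*

***Remark.*** On the confidence event in the analysis of GP-BTS, the unknown function $f$ satisfies $|f|\le v_t$ and $|\mu_{\mathcal S(t)}-f|\le v_t$ [1, Appendix C]. Our condition on the mean therefore holds there, whatever the batch size.

**Challenges and future work.** Our bounds are asymptotic in $d$ and need a sufficiently large polynomial number of features. They leave open Matérn kernels with $\nu\le2$ and constant-factor approximation at a fixed length scale. They concern the maximization of a drawn function. In particular, they do not exclude sampling from the law of the maximizer by other means, or replacing the GP sample by a separable approximation as in [9].

## References

[1] S. R. Chowdhury and A. Gopalan. On batch Bayesian optimization. arXiv:1911.01032, 2019.

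[2] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[3] K. Kandasamy, A. Krishnamurthy, J. Schneider and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. AISTATS, 2018.

[4] J. M. Hernández-Lobato, M. Hoffman and Z. Ghahramani. Predictive entropy search for efficient global optimization of black-box functions. NeurIPS, 2014.

[5] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[6] J. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky and M. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. ICML, 2020.

[7] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[8] S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.

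[9] T. Adebiyi, B. Do and R. Zhang. Optimizing posterior samples for Bayesian optimization via rootfinding. arXiv:2410.22322, 2024.

[10] D. Fan and G. Pleiss. Adaptive candidate point Thompson sampling for high-dimensional Bayesian optimization. arXiv:2604.08891, 2026.

[11] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[12] N. Wycoff. Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628, 2026.

[13] D. Gamarnik, A. Jagannath and A. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063, 2020.

[14] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

[15] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

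[16] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.

[17] A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.

[18] S. Goldwasser, M. Kim, V. Vaikuntanathan and O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[19] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. STOC, 2013.

[20] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.

[21] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.

[22] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[23] A. Auffinger, G. Ben Arous and J. Černý. Random matrices and complexity of spin glasses. CPAM, 2013.

[24] S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.

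[25] M. Zhandry. The magic of ELFs. CRYPTO, 2016.

[26] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

# Appendix

## A Relevant Definitions and Results

We use three standard facts.

**Gaussian concentration.** If $X$ is Gaussian with covariance at most $VI$ and $\Phi$ is $K$-Lipschitz, then $\Phi(X)-\mathbb E\Phi(X)$ is sub-Gaussian with variance proxy $VK^2$. The maximum of a Gaussian process with unit variances has proxy $1$.

**Sudakov–Fernique inequality.** Suppose that centered Gaussian vectors $X,X'\in\mathbb R^N$ satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2+2\epsilon$ for all $i,j$. Then
$$\mathbb E\max X\le\mathbb E\max X'+\sqrt{2\epsilon\ln N}.\tag{4}$$
This follows from the usual case $\epsilon=0$ by adding independent $N(0,\epsilon)$ variables to $X'$.

**Kac–Rice formula** [26, Chapter 6]. Let $X$ be a smooth $\mathbb R^p$-valued Gaussian field on an open set $F\subset\mathbb R^p$, and suppose that each $X(x)$ has a density $\pi_x$. For nonnegative weights $\Psi$,
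$$\mathbb E\sum_{x:X(x)=0}\Psi(x,z)=\int_F\pi_x(0)\,\mathbb E\big[|\det\nabla X(x)|\,\Psi(x,z)\mid X(x)=0\big]\,dx.\tag{5}$$
In our application, $X$ is linear in the finite Gaussian vector $z$. Both sides define measures in $(x,z)$, so the formula extends from continuous to Borel weights.

Set $\eta=d^{-20}$ and $\rho=\ln^2d$. Our kernels satisfy
$$\mathbb E\tau^{4+\alpha}<\infty\ \text{ for some }\alpha\in(0,1],\qquad \mathbb P(\tau<1/\ln d)\le e^{-c\ln^2d}.$$
For $|y|\ge1$, the derivatives of $e^{-\tau^2|y|^2/2}$ of order at most two are bounded by $Ce^{-\tau^2|y|^2/4}$. Hence $k$ and its first two derivatives are $d^{-\omega(1)}$ on $\{|y|\ge\rho\}$.

**Definition 1.** We call $\Omega$ *good* if:

- $\max_j|\omega_j|\le m$ and $\min_j\tau_j\ge1/\ln d$;
- all partial derivatives of $k_\Omega-k$ of orders $0$ to $4$ are bounded by $\eta$ on $\{|y|\le L\sqrt d+\rho\}$.

An event is *rare* if its probability is at most $e^{-cd\ln d}$. Estimates conditional on good $\Omega$ are uniform in $\Omega$.

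**Lemma 1 (Good frequencies).** *If $C_0$ is large enough, then $\Omega$ is good with probability $1-O(d^{-2})$.*

*Proof.* The bounds on $|\omega_j|$ and $\tau_j$ follow from Markov's inequality, the tail bound above and union bounds.

Up to sign, each derivative of $k_\Omega$ is the real or imaginary part of an empirical mean of $P(\omega)e^{i\omega\cdot y}$, where $P$ is a monomial of degree at most four. Split this mean at $|\omega|=m^{1/16}$. We have
$$\mathbb E\big[|\omega|^4\mathbf 1\{|\omega|>m^{1/16}\}\big]\le Cd^3m^{-\alpha/16}.$$
With probability $1-d^{-2}$, the corresponding empirical mean is at most $d^2$ times this bound.

The remaining summands are bounded by $m^{1/4}$ and are $m$-Lipschitz in $y$. Hoeffding's inequality on a net of $e^{O(d\ln d)}$ points bounds their uniform deviation by $Cm^{-1/4}\sqrt{d\ln d}$ outside a rare event. Both contributions are $o(\eta)$ for large $C_0$. ∎

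**Lemma 2 (Suprema).** *Let $X$ be a centered Gaussian process on a subset of $\mathbb R^{2d}$ of polynomial diameter. Suppose that:*

- *its variances are at most $V=O(1)$;*
- *its increments over distances at most $1/\ln d$ have variance $o(1)$, uniformly;*
- *its paths have a polynomial Lipschitz constant outside a rare event.*

*If the index set has a $(1/\ln d)$-net of size $N$, then for every fixed $\epsilon>0$, the event $\sup|X|>\sqrt{2V\ln N}+\epsilon U$ is rare.*

*Proof.* Outside a rare event, a finer net of size $e^{O(d\ln d)}$ determines the supremum up to an error of $1$. On the given net, $|X|\le\sqrt{2V\ln N}+\epsilon U/3$ except with probability $2e^{-\epsilon^2U^2/18V}$.

Join each point of the finer net to its nearest point in the given net. All these increments are at most $\epsilon U/3$, except with probability $\exp(O(d\ln d)-\omega(U^2))$. ∎

Given good $\Omega$, the lemma applies to $g(y)$, to $\zeta(y)$, and to $\partial_\theta^2g(y)$ indexed by $y$ and a unit vector $\theta$. To check this, note that each is obtained from $g$ by a Fourier multiplier $P$ with $\mathbb E|P(\omega)|^{2+\alpha/2}=O(1)$. For $\zeta$, this uses $\varsigma^2\ge\kappa-1>0$ in the Matérn case and the moments of a standardized chi-squared variable in the SE case.

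Hölder's inequality then gives $\mathbb E[P(\omega)^2|e^{i\omega\cdot y}-1|^2]=o(1)$ when $|y|=o(1)$. Increments in $\theta$ have variance $O(|\theta-\theta'|^2)$. Replacing $k$ by $k_\Omega$ changes these covariances by $O(d^2\eta)$. Finally, the paths are polynomially Lipschitz whenever $|z|\le m$.

**Lemma 3 (Height of the maximum).** *Fix $\epsilon>0$. Given good $\Omega$, outside a rare event,*
$$\max_Dg\ge(1-\epsilon)U,\qquad \max_D\sqrt{g^2+\zeta^2}\le(1+\epsilon)U,$$
*and $g\le0.8U$ on all faces of dimension less than $d/2$.*

*Proof.* A $p$-dimensional face has a $(1/\ln d)$-net of size at most $(2L\sqrt d\ln d)^p$, and there are $3^d$ faces. Also, $2d\ln(L\sqrt d)=(1+o(1))U^2$. The upper bounds follow from Lemma 2, applied to $g\cos\varphi+\zeta\sin\varphi$ on $D\times[0,2\pi]$ and to $g$ on the union of the small faces.

By a volume comparison, $D$ contains at least $(L\sqrt d/5\rho)^d$ points at mutual distance at least $\rho$. Their correlations are at most $2\eta$. Comparing with independent variables through (4) gives $\mathbb E[\max_Dg\mid\Omega]\ge(1-o(1))U$. Gaussian concentration finishes the proof. ∎

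## B Analysis of the Hidden Translation Algorithm

The main step is to show that an optimizer which succeeds on ordinary samples must locate the planted peak reasonably often.

### B.1 Useful Lemmas and Definitions

**Lemma 4 (Shape of a planted peak).** *There is a constant $\beta\in(0,0.1)$ with the following property. Under $Q_{p,u,u'}$, given good $\Omega$ and any $F,s$, outside a rare event:*

1. *$\nabla^2h(0)\preceq-(u/2)I$, and $h(y)<u$ whenever $0<|y|\le\rho$ and $s+y\in D$;*
2. *$h(y)<(1-\beta)U$ whenever $|y|=1$;*
3. *$|h(y)-g(y)|\le1/d$ whenever $\rho\le|y|\le L\sqrt d$.*

*Proof.* Goodness gives $\|\Sigma-I\|=O(d^2\eta)$. The first entry of $\Gamma$ is $k_\Omega$, so
$$h-uk=g+u(k_\Omega-k)+\Gamma^Ta,\qquad a:=\Sigma^{-1}((u,u',v)-Y)-(u,0,0).$$
Outside a rare event, $|v|$ and $|Y|$ are at most $\beta U/2$, and therefore $|a|\le3\beta U$. By Cauchy–Schwarz for covariances, $|\Gamma(y)|$ and $|\partial_\theta^2\Gamma(y)|$ are bounded by constants that depend only on $\kappa$.

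The ball of radius $\rho$ and the unit sphere have $(1/\ln d)$-nets of size $e^{O(d\ln\ln d)}$. Lemma 2 thus bounds $|g|$ and $|\partial^2_\theta g|$ by $\beta U$ on this ball, outside a rare event. It follows that
$$|h-uk|\le C\beta U,\qquad|\partial_\theta^2(h-uk)|\le C\beta U\qquad(|y|\le\rho),$$
with $C$ independent of $\beta$.

Let $r_0=(6\kappa)^{-1/2}<1$. For $|y|\le r_0$,
$$\partial_\theta^2k(y)=-\mathbb E[(\omega\cdot\theta)^2\cos(\omega\cdot y)]\le-1+\tfrac32\kappa|y|^2\le-\tfrac34.$$
For small $\beta$, we get $\nabla^2h\preceq-(u/2)I$ on this ball. Since $\nabla h(0)\cdot y=v\cdot y\le0$ whenever $s+y\in D$, claim 1 holds there.

For $|y|\ge r_0$, we have $k(y)\le1-c_0$, with $c_0>0$ independent of $d$. Hence, for $r_0\le|y|\le\rho$ and small $\beta$,
$$h(y)\le(1-c_0)(1+\beta)U+C\beta U<(1-\beta)U.$$
This completes claims 1 and 2. In the range of claim 3, every entry of $\Gamma(y)$ is $O(d\eta)$, so the claim follows from (2). ∎

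Write $H=\nabla^2h(0)$, and let $H_F$ be its restriction to the free coordinates of $F$. An empty determinant equals $1$.

**Lemma 5 (Concentration of the determinant).** *There are deterministic functions $Z_p>0$ on $\mathcal I$, with $\ln Z_p$ being $O(U)$-Lipschitz, for which the following holds. Given good $\Omega$ and any $F,s,v$, the ratio $J_1=|\det H_F|/Z_p(u,u')$ satisfies*
$$\mathbb EJ_1^2=O(1),\qquad\mathbb P(J_1<1/d)=d^{-\omega(1)}.$$

*Proof.* The gradient $\nabla g(0)$ depends only on the imaginary parts of the $z_j$. The variables $g(0)$, $\zeta(0)$ and $\nabla^2g(0)$ depend only on the real parts. Thus $H$ does not depend on $v$.

Let $H^0$ be the analogous conditioned Hessian under the exact kernel. By isotropy, its law is invariant under coordinate permutations and its mean is $(\varsigma u'-u)I$. Its covariance does not depend on $(u,u')$. Its trace is fixed by the conditioning. For traceless symmetric $A$, the variance of $\langle A,H^0\rangle$ is at most $\mathbb E(\omega^TA\omega)^2=2\kappa\|A\|_{\rm Frob}^2$. So the covariance operator of $H^0$ has norm at most $2\kappa$.

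By goodness and the Gaussian conditioning formulas, the means and covariances of $H$ and $H^0$ differ entrywise by $O(d^3\eta)$. In particular, the covariance operator of $H$ has norm $O(1)$. Couple the two matrices through the square roots of their covariances. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite $A,B$, this gives $\mathbb E\|H-H^0\|_{\rm Frob}=o(1)$.

Define
$$\Phi(H)=\sum_{i=1}^p\ln\max\{|\lambda_i(H_F)|,\,U/4\},\qquad Z_p=\exp\mathbb E\Phi(H^0).$$
By permutation invariance, $Z_p$ depends on $F$ only through $p$. By the Hoffman–Wielandt inequality, $\Phi$ has Frobenius Lipschitz constant at most $4\sqrt d/U=o(1)$. Therefore $\Phi(H)-\ln Z_p$ has mean $o(1)$ and sub-Gaussian variance proxy $o(1)$.

We always have $|\det H_F|\le e^{\Phi(H)}$, and by Lemma 4 equality holds outside a rare event. This proves both bounds on $J_1$. Finally, changing $(u,u')$ by $\epsilon$ shifts each eigenvalue of $H^0_F$ by $O(\epsilon)$, and so changes $\ln Z_p$ by $O(d\epsilon/U)$. ∎

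**Definition 2.** A point $x\in D$ is *stationary* if $\nabla g(x)\cdot(x'-x)\le0$ for all $x'\in D$. With $\phi$ the standard normal density, put
$$\Lambda_p(u,u')=\binom dp\Big(\frac L{\sqrt{2\pi}}\Big)^p\phi(u)\phi(u')Z_p(u,u').$$
By Lemma 5, $\ln\Lambda_p$ is $CU$-Lipschitz on $\mathcal I$.

**Lemma 6 (From ordinary to planted samples).** *Let $\Psi(x,g)\ge0$ vanish unless $\Omega$ is good and $(g(x),\zeta(x))\in\mathcal I$. Then*
$$\mathbb E\sum_{x\ \rm stationary}\Psi(x,g)=\sum_{p=0}^d\int_{\mathcal I}\Lambda_p(u,u')\,\mathbb E_{Q_{p,u,u'}}\big[J\,\Psi(s,h(\cdot-s))\big]\,du\,du'.\tag{6}$$
*The weight $J\ge0$ does not depend on $\Psi$. Given good $\Omega$, it satisfies $\mathbb EJ^2=O(1)$ and $\mathbb P(J<1/(2d))=d^{-\omega(1)}$.*

*Proof.* Fix $\Omega$ and an open face $F$ of dimension $p$. A point of $F$ is stationary exactly when its gradient lies in the outward normal cone $N_F$.

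Apply (5) to the gradient along $F$, and condition further on $g(x)$, $\zeta(x)$ and the remaining gradient coordinates. Since the law of $g$ is translation invariant, $F$ contributes
$$\int_F\int_{\mathcal I}\int_{N_F}\pi_\Sigma(u,u',v)\,\mathbb E\big[|\det H_F|\,\Psi(s,h(\cdot-s))\big]\,dv\,du\,du'\,ds,$$
where $\pi_\Sigma$ is the $N(0,\Sigma)$ density. For $p=0$, this is ordinary conditioning.

Let $J_0$ be the ratio of $\pi_\Sigma$ to the standard Gaussian density at $(u,u',v)$, and put $J=J_0J_1$. On $N_F$, the standard density equals the half-normal density of $v$ multiplied by $\phi(u)\phi(u')(2\pi)^{-p/2}2^{-(d-p)}$. There are $\binom dp2^{d-p}$ faces of dimension $p$, each of volume $L^p$. Summing over faces and averaging over $\Omega$ gives (6).

For good $\Omega$, we have $|\ln J_0|\le d^{-10}(1+|v|^2)$. Hence $\mathbb EJ_0^2=O(1)$, and $J_0\ge1/2$ outside a rare event. Lemma 5 holds conditionally on $v$, so the bounds on $J$ follow. ∎

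Choose $u_0$ such that
$$\mathbb P(\max_Dg<u_0)\le\frac1{2d}\le\mathbb P(\max_Dg\le u_0).$$
Lemmas 1 and 3 give $u_0=(1+o(1))U$. The next lemma bounds the intensity of peaks near this height without any sharper estimate of $u_0$.

**Lemma 7 (There are few competitive peaks).** *If $(u,u')\in\mathcal I$ and $u\ge u_0-\delta-1/d$, then $\Lambda_p(u,u')\le d^Ce^{CU\delta}$.*

*Proof.* Put $\mathcal I^+=\mathcal I\cap\{u\ge u_0+2/d\}$. Let $\Psi(x,g)$ indicate that $\Omega$ is good, that $(g(x),\zeta(x))\in\mathcal I^+$, and that $x$ is the unique maximizer of $g$ on $D$. The left side of (6) is then at most $1$.

Consider $Q_{p,u,u'}$ with $(u,u')\in\mathcal I^+$. The unconditioned sample $g$ in (2) is independent of $s$ and has a translation invariant law. Thus $\max_{D-s}g\le u_0$ with probability at least $1/(2d)$.

Suppose that this event and the conclusions of Lemma 4 hold. Claim 1 excludes competitors to $s$ within distance $\rho$. Claim 3 bounds all other values by $u_0+1/d<u$. So $s$ is the unique maximizer of $h(\cdot-s)$ on $D$.

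Goodness, Lemma 4 and the bound $J\ge1/(2d)$ fail with total probability $O(d^{-2})$. The expectation on the right of (6) is therefore at least $1/(6d^2)$ on $\mathcal I^+$, and
$$\int_{\mathcal I^+}\Lambda_p\le6d^2.$$
For each $(u,u')$ in the statement, $\mathcal I^+$ contains a square of side $1/d$ lying entirely within distance $\delta+6/d$ of it. Since $\ln\Lambda_p$ is $CU$-Lipschitz, we obtain $\Lambda_p(u,u')\le6d^4e^{CU(\delta+6/d)}$. ∎

**Lemma 8 (An optimizer finds the planted peak).** *Let $\delta\le\sqrt d$. Suppose that $\mathcal A'$ returns a $(\delta+1/d)$-maximizer of an ordinary sample with probability at least $0.9/d$. Then its output on a planted sample satisfies*
$$Q(\Omega\text{ is good},\ |\hat x-s|<1)\ge d^{-C}e^{-CU\delta}.$$

*Proof.* On an ordinary sample, the following hold together with probability at least $1/(3d)$:

- $\Omega$ is good;
- the conclusions of Lemma 3 hold with $\epsilon=\beta^2/8$;
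- $g(\hat x)\ge u_0-\delta-1/d=(1-o(1))U$.

On this event, let $x$ maximize $g$ on the connected component of $\{x'\in D:g(x')\ge(1-\beta)U\}$ that contains $\hat x$. Then $x$ is a local maximum on $D$, and hence stationary. By Lemma 3, its face has dimension at least $d/2$. The same lemma gives $g(x)\le(1+\beta)U$ and
$$\zeta(x)^2\le\big((1+\beta^2/8)^2-1+o(1)\big)U^2\le\beta^2U^2.$$

Now define $\Psi(x,g)$ to be zero unless $\Omega$ is good, the face of $x$ has dimension at least $d/2$, $(g(x),\zeta(x))\in\mathcal I$, and $g(x)\ge u_0-\delta-1/d$. When these conditions hold, let $\Psi(x,g)$ be the probability, over the coins of $\mathcal A'$, that $\hat x$ lies in the same component as $x$.

The left side of (6) is at least $1/(3d)$. Using Lemma 7, then Cauchy–Schwarz with $\Psi^2\le\Psi$, we get
$$\frac1{3d}\le d^Ce^{CU\delta}\,\mathbb E_Q[J\Psi]\le d^Ce^{CU\delta}\,(\mathbb E_Q\Psi)^{1/2}.$$
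By claim 2 of Lemma 4, the component of $s$ lies in the open unit ball around $s$, outside a rare event. Since $U\delta=o(d\ln d)$, the probability of that rare event is negligible relative to our lower bound on $\mathbb E_Q\Psi$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal A'$ multiply each coefficient by $e^{-i\varepsilon_j}$, with independent $\varepsilon_j\sim N(0,m^{-2})$, and then call $\mathcal A$. This preserves the law of an ordinary sample. Outside a rare event, it changes the function uniformly by at most $m^{-1/2}|z||\varepsilon|\le4m^{-1/2}$. Hence $\mathcal A'$ satisfies the hypothesis of Lemma 8.

Fix $\sigma$, and in Algorithm 1 put
$$s=s_0+\sum_{i=1}^n\sigma_iw_i.$$
Each block coordinate of $s$ is a uniform variable on $[L/4,3L/4]$ plus an independent uniform $\pm L/4$. So $s$ is uniform on $F$. By the choice of $n$,
$$|w_i|^2=\lfloor d/2n\rfloor L^2/16\ge\ln^4d.$$
If $|\hat x-s|<1$, then $(\hat x-s_0)\cdot w_i$ is within $|w_i|$ of $\sigma_i|w_i|^2$, and so $\hat\sigma=\sigma$. It remains to compare Algorithm 1 with $Q$.

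*The phases.* By Steps 4 and 5,
$$\psi_j\equiv\omega_j\cdot s+\varepsilon_j+r_j\pmod{2\pi},\qquad|r_j|\le2\pi(\bar e+n)/q\le2\pi/m^2.$$
The vector $r$ has norm at most $1/m$ and is independent of $\varepsilon$. Call the experiment *ideal* when $r$ is replaced by zero.

Condition on all randomness except $\varepsilon$ and the coins of $\mathcal A$. The two experiments then differ by a shift of an isotropic Gaussian vector by at most one standard deviation. The second moment of their likelihood ratio is at most $e$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb P_{\rm real}(\mathcal E)\ge\mathbb P_{\rm ideal}(\mathcal E)^2/e.$$

*The frequencies.* In the ideal experiment, the $mn$ residues $\omega_j\cdot w_i\bmod2\pi$ are independent and uniform. Suppose that they were instead wrapped normal, with variances $\tau_j^2|w_i|^2$. Then $\Omega$ would have its ordinary law, independently of Steps 1–3. The experiment would be exactly $\mathcal A'$ run on a sample from $Q$.

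When $\min_j\tau_j\ge1/\ln d$, each of these variances is at least $\ln^2d$. Each wrapped normal density, relative to the uniform one, is then at most
$$1+2\sum_{i\ge1}e^{-i^2\ln^2d/2}=1+d^{-\omega(1)}.$$
The product of the $mn$ ratios is at most $2$. Therefore
$$\mathbb P_{\rm ideal}(|\hat x-s|<1)\ge\tfrac12\,Q(\Omega\text{ is good},\ |\hat x-s|<1).$$
Lemma 8 and $U=O(\sqrt{d\ln d})$ complete the proof. ∎

### B.3 Proof of Corollary 1

Since $n\ge d^{c_1}$, we can choose the constant in the assumptions so that $q\ge m^2(\bar e+n)$.

A candidate $\hat\sigma$ can be tested by checking that $b-a\cdot\hat\sigma$ is within $\bar e$ of zero modulo $q$ on $n$ fresh samples. The true secret always passes. A wrong candidate passes with probability at most $2^{-n}$, as does any candidate when the samples are uniform.

If (a) fails, Theorem 1 recovers the secret with inverse polynomial probability. The test then gives a distinguisher that contradicts Assumption 1.

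If (b) fails, Theorem 1 succeeds with probability at least $\exp(-n^{1-\epsilon/2})$ for every secret. Repeat it $\exp(n^{1-\epsilon/3})$ times on fresh samples and test each candidate. This contradicts Assumption 2. ∎

## C Analysis of the Hidden Periods Algorithm

Throughout this appendix, $k(y)=e^{-|y|^2/2}$ and $L\ge5$.

### C.1 Useful Lemmas and Definitions

**Lemma 9 (A dense lattice with nearly uniform phases).** *There is a lattice $\mathcal L=W\mathbb Z^d\subset\mathbb Z^d$ of index at most $2.58^d$ such that*
$$\sum_{y\in\mathcal L\setminus\{0\}}k(y)\le m^{-2},\qquad\|W^{-1}y\|_1\le2\|y\|_1\ \text{ for all }y.$$
*For every $\vartheta$, the law of $\omega\sim N(0,I)$ conditioned on $W^T\omega\equiv\vartheta\pmod{2\pi}$ can be sampled in polynomial time.*

*Proof.* Split the coordinates into blocks whose sizes lie between $C\ln m$ and $3C\ln m$, for a large constant $C$. For a block of size $b$, take a prime $P\in[2.55^b,2\cdot2.55^b]$ and a uniform $a\in\mathbb Z_P^b$. Consider the lattice $\{y\in\mathbb Z^b:a\cdot y\equiv0\pmod P\}$.

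Each point outside $P\mathbb Z^b$ belongs to it with probability $1/P$, and $\sum_{i\in\mathbb Z}e^{-i^2/2}<2.51$. The expected sum of $k$ over its nonzero points is therefore at most $(2.51/2.55)^b+e^{-P}\le m^{-4}$. Fix an $a$ that meets this bound. It is necessarily nonzero.

Let $\mathcal L$ be the product of the block lattices. The sum of $k$ over its nonzero points is at most $(1+m^{-4})^d-1\le m^{-2}$, and its index is at most $2^{o(d)}2.55^d$.

Within a block, we may relabel coordinates and rescale $a$ so that $a_1=1$ and $0\le a_i<P$. Use the basis consisting of $Pe_1$ and $e_i-a_ie_1$ for $i\ge2$. The coordinates of $y$ in this basis are $(a\cdot y/P,y_2,\dots,y_b)$, which gives the norm bound.

In each block, the conditioned law is supported on $P=\mathrm{poly}(d)$ cosets of $2\pi\mathbb Z^b$. On each coset it is a product of one-dimensional discrete Gaussians. We can thus compute the coset weights and sample. ∎

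Let $\mathcal C$ be the grid of mesh $m^{-3}$ in $[0,1]^d$. Let $M(N)$ be the expected maximum of $N$ independent copies of $GP(0,k)$ on $\mathcal C$. Let $\bar M(K)$ be the expected maximum of $K$ independent standard normal variables.

**Lemma 10 (Gain from more cells).** *For all $N,K\ge1$, we have $M(NK)^2\ge M(N)^2+\bar M(K)^2$.*

*Proof.* Let $X$ be the vector formed by $N$ copies of the process. It has unit variances and nonnegative covariances. For independent standard normal variables $G_1,\dots,G_K$ and $\varphi\in[0,\pi/2]$, consider the process
$$(x,i)\mapsto X_x\cos\varphi+G_i\sin\varphi.$$
It has unit variances, and its covariances are at least those of $K$ independent copies of $X$. By (4), $M(NK)\ge M(N)\cos\varphi+\bar M(K)\sin\varphi$. Maximizing over $\varphi$ gives the claim. ∎

### C.2 Proof of Theorem 2

Set $n=\lfloor\sqrt d\rfloor$, $N=\lfloor2.6^d\rfloor$ and $K=\lfloor(0.3L)^d\rfloor$. Choose the LWE parameters so that $q\ge8\pi dLm(\bar e+1)$.

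*Ordinary samples have a high maximum.* The unit cubes with lower corners in $1.01\mathbb Z^d\cap[0,L-1]^d$ lie in $D$, and there are at least $(0.79L)^d$ of them. Greedily select corners that pairwise differ in at least $10^4\rho^2$ coordinates. Each choice excludes only $e^{o(d)}$ corners, so we obtain at least $(0.78L)^d\ge NK$ cubes at mutual distance at least $\rho$.

For good $\Omega$, the covariances on their grids are within $2\eta$ of those of independent copies of $GP(0,k)$. There are $e^{O(d\ln d)}$ grid points in total. By (4) and Gaussian concentration, with probability $1-O(d^{-2})$,
$$\max_Dg\ge M(NK)-2\ln d.\tag{7}$$

*The frequencies of Algorithm 2 look ordinary.* For $\omega\sim N(0,I)$, let $\varpi$ be the density of $W^T\omega\bmod2\pi$ relative to the uniform law. Comparing Fourier coefficients gives
$$\varpi(\vartheta)\,\mathbb E[e^{i\omega\cdot y}\mid W^T\omega\equiv\vartheta]=\sum_{\xi\in\mathbb Z^d}k(y-W\xi)e^{i\xi\cdot\vartheta}.\tag{8}$$
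Taking $y=0$ and using Lemma 9 shows that $|\varpi-1|\le m^{-2}$. Uniform phases therefore produce $m$ frequencies within total variation distance $1/m$ of ordinary ones.

By Assumption 1 and a hybrid argument over the $d$ columns of $S$, the phases in Algorithm 2 are computationally indistinguishable from uniform. So no polynomial-time test distinguishes its frequencies from ordinary ones with advantage more than $d^{-2}$.

*Samples with these frequencies have a low maximum.* Fix $S$. The frequencies are then independent and identically distributed. Each phase $\vartheta$ is a difference of two independent copies, so $\mathbb Ee^{i\xi\cdot\vartheta}\ge0$ for every $\xi$. Averaging (8) and keeping only the term $\xi=0$ gives
$$\mathbb E\cos(\omega\cdot y)\ge k(y)-m^{-2}.$$
Given its residue modulo $2\pi\mathbb Z^d$, each frequency is a product of one-dimensional discrete Gaussians. Hence $\max_j|\omega_j|\le m$ outside a rare event. Hoeffding's inequality and a net now show that, outside a rare event,
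$$k_\Omega(y)\ge k(y)-\eta\qquad\text{for all }|y|\le(L+1)\sqrt d.\tag{9}$$

The unit cubes with lower corners in $\mathbb Z^d\cap D$ cover $D$. Call two corners $y,y'$ *equivalent* if $y-y'=W\xi$ for some $\xi\in\mathbb Z^d$ with $S\xi=0$. For any two corners in the same coset of $\mathcal L$, the vector $\xi=W^{-1}(y-y')$ satisfies $\|\xi\|_1\le2dL$. So $S\xi$ takes at most $(4dL+1)^n$ values, and the number of classes is at most
$$2.58^d(4dL+1)^n\le N.$$

For equivalent corners, the terms involving $S^Ta$ cancel. Each $\omega_j\cdot(y-y')$ is then within $8\pi dL(\bar e+1)/q\le1/m$ of $2\pi\mathbb Z$, and
$$\sup_x|g(x+y)-g(x+y')|\le m^{-3/2}\sum_j|z_j|.$$
The right side has expectation $o(1)$. Replacing cubes by their grids also costs $o(1)$ in expectation, because $g$ is $\sqrt m\sum_j|z_j|$-Lipschitz. We may therefore keep just one grid from each class.

By (9), the covariances on these grids are at least those of independent copies of $GP(0,k)$, minus $\eta$. By (4), $\mathbb E[\max_Dg\mid\Omega]\le M(N)+o(1)$. Concentration gives $\max_Dg\le M(N)+2\ln d$, except with probability $d^{-\omega(1)}$.

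*Conclusion.* The event $g(\hat x)>M(N)+2\ln d$ can be tested in polynomial time, with the threshold supplied as advice. It has negligible probability under Algorithm 2, so it has probability $O(d^{-2})$ on ordinary samples.

By (7) and Lemma 3, $M(N)\le M(NK)=O(U)$. Since $U\ln d=o(d)$, combining (7) with Lemma 10 gives
$$(M(N)+2\ln d)^2\le(\max_Dg)^2-\bar M(K)^2+o(d).$$
Finally, $\bar M(K)^2=(2-o(1))\,d\ln(0.3L)$ and $0.3L\ge1.5$. This proves the theorem. ∎

## D Extension to the Samples of GP-BTS

**Proof of Theorem 3.** Write
$$a(x)=(k(X,X)+\lambda I)^{-1}k(X,x),\qquad R(x)=g(x)-a(x)^T(g(X)+\boldsymbol\varepsilon).$$
Let $D_0$ be the set of points of $D$ within distance $\rho$ of some queried point. It has a $(1/\ln d)$-net of size $e^{O(d\ln\ln d)}$.

Under the exact kernel, $R$ has covariance $k_{t-1}\preceq k$. In particular, $\lambda|a(x)|^2\le1$, and so $\|a(x)\|_1\le\sqrt{t/\lambda}$. Hoeffding's inequality and a net give
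$$\sup_{D-D}|k_\Omega-k|\le C\sqrt{d\ln d/m}$$
with probability $1-O(d^{-2})$. Given a good $\Omega$ with this property, the covariance of $R$ differs from $k_{t-1}$ by at most
$$C(1+\sqrt{t/\lambda})^2\sqrt{d\ln d/m}=o(1).$$
Both $t$ and $1/\lambda$ are polynomially bounded, so $R$ is polynomially Lipschitz outside a rare event. By Lemma 2, $|R|$ and $|g|$ are at most $U/10$ on $D_0$. Our assumption on the mean then gives $|f_t/v_t|\le U/5$ there.

Outside $D_0$, every $k(x,x_i)$ is $d^{-\omega(1)}$. Their coefficients in $f_t/v_t-g$ are polynomially bounded outside a rare event. Hence $|f_t/v_t-g|\le1/(2d)$ on $D\setminus D_0$.

By Lemma 3, $\max_Dg\ge0.99U$. It follows that the maximizers of $g$ lie outside $D_0$, as do all $(U/2)$-maximizers of $f_t/v_t$. This proves the first assertion.

Given $g$ and the fixed history, we can construct (3) in polynomial time. An optimizer for $f_t/v_t$ thus yields an optimizer for $g$, with an extra error of $1/d$ and an extra failure probability of $O(d^{-2})$. The extra error changes the bound of Theorem 1 only by a constant factor and is negligible in Theorem 2. This proves the second assertion. ∎
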